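# Exact sampling of the relaxed formulation in mean-field q-learning with controlled common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale conditions of q-learning for mean-field control with controlled common noise are stated along the conditional laws of a relaxed formulation. Sampling on a time grid only approximates these laws. We ask whether agents taking ordinary actions can generate them exactly, and how often they must then change action.

For smooth periodic models, we give a model-free rule that is exact along almost every path of the common noise and under which each agent switches finitely many times. The number of switches can be given a finite moment of any order below 1/2. Order 1/2 is impossible unless an explicit defect vanishes.

For smooth models on $\mathbb R^d$, including linear-quadratic (LQ) models with Gaussian policies, we let each agent draw once and then re-rank the draws instead of renewing them. As the grid is refined, states and actions converge to an exact realization. Its exploration noise has the least possible quadratic variation in LQ models and whenever the draw is scalar. No ellipticity is assumed.

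## 1 Introduction

In mean-field control (MFC), a social planner steers a continuum of cooperating agents. If the model is unknown, she can give the agents a randomized policy and learn from the resulting population distributions and aggregated rewards. In continuous time, the theory of such learning is written for a relaxed formulation, in which the coefficients are averaged over the policy. Wang et al. (2020) introduced this formulation for a single agent. Jia and Zhou (2023) built q-learning on it through martingale conditions. Wei and Yu (2025) extended q-learning to MFC without common noise.

An agent cannot play an average, and independent draws at a continuum of times do not form a measurable process. The usual substitute is to sample on a grid. Szpruch et al. (2024) used this device in LQ problems, and Bender and Thuan (2024) identified its limit. Jia et al. (2025) obtained convergence rates. Carmona and Laurière (2025) related discrete-time mixed policies to relaxed controls.

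Ren et al. (2026a,b) developed q-learning for MFC with controlled common noise. There, averaging over the policy turns part of the common noise into idiosyncratic noise; Jia et al. (2026) recovered the same dynamics as a limit of discrete-time models. Ren et al. (2026b) regard the relaxed conditional laws as unobservable. They note in their Remark 3.3 that the martingale condition may fail for sampled data, and show in their Theorem 3.4 that the error vanishes with the mesh.

However, their martingale condition involves only the conditional law of state and action at each time, not individual trajectories. This suggests two questions. **Can ordinary actions produce these conditional laws exactly, for almost every path of the common noise? If so, how often must an agent change her action?** Our contributions are the following.

(i) We determine the critical moment of the number $N$ of action switches. In smooth periodic models, for every $\kappa<1/2$ there is an exact realization with $\mathbb P(N\ge l)\le Cl^{-\kappa}$ (Theorem 3.5). Unless an explicit defect vanishes, every exact realization with finitely many switches has $\mathbb E[N^{1/2}]=\infty$ (Theorem 3.1). In the construction, ever smaller groups of agents sample on ever finer grids and offset the outdated actions of the others.

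(ii) For smooth models with linear growth, we show that one draw per agent suffices. The planner re-ranks the existing draws among the agents in the same state. States and actions then converge uniformly, in probability, to an exact realization with continuous actions (Theorem 4.3). Neither this rule nor the one in (i) uses the model coefficients.

(iii) We prove that the realization in (ii) minimizes the quadratic variation of the exploration noise when the draw is scalar or the model is LQ (Theorem 4.4). In LQ models the minimum is a time integral of the Fisher information of the population.

The works above prove approximation results, as do Djete et al. (2022) for uncontrolled common noise. Lacker et al. (2023) prove exact mimicking under common noise in the opposite direction, from given controls to averaged coefficients. Lacker et al. (2020) invert such a projection for a stationary model without common noise.

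Several ideas below are borrowed. The telescoping in (i) follows exact simulation and debiasing methods (Nacu and Peres, 2005; Rhee and Glynn, 2015). The lower bound reflects the fact that following a Brownian path within $\varepsilon$ costs variation of order $1/\varepsilon$ (Łochowski and Miłoś, 2013). The ranks in (ii) are those of Rosenblatt (1952). In the simplest example, (ii) yields the fake Brownian motion of Oleszkiewicz (2008).

Section 2 defines exact realizations. Section 3 treats finitely many switches, Section 4 treats a single draw, and Section 5 gives examples.

**Notations.** We write $\mathcal W_q$ for the Wasserstein distance, $\|\cdot\|_l$ for the norm of the Sobolev space $H^l$, and $\langle f,\mu\rangle=\int f\,d\mu$. The standard Gaussian law on $\mathbb R^p$ is $\mathfrak n$. In one dimension its distribution function and density are $\Phi$ and $\varphi$. The divergence acts in $x$, column by column.

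## 2 Setup and Preparations

### 2.1 Relaxed formulation and exact realizations

The state space $\mathbb X$ is $\mathbb R^d$ or $\mathbb T^d$. The action space $\mathcal A$ is a closed subset of a Euclidean space, or a torus. Let $(B,W)$ be an $\mathbb R^n\times\mathbb R^m$-valued Brownian motion on a filtered probability space, and let $\mathbb G=(\mathcal G_t)_{t\le T}$ be the augmented filtration of the common noise $B$.

We write $\mathbb E_B$, $\mathbb P_B$ and $\mathrm{Law}_B$ for conditioning on $\mathcal G_T$. For variables known at time $t$, this is the same as conditioning on $\mathcal G_t$. For square-integrable integrands, $\mathbb E_B$ annihilates $dW$-integrals and commutes with $dB$-integrals.

An agent taking actions $a_t$ follows
$$dX_t=b(t,X_t,\mu_t,a_t)dt+\sigma(t,X_t,\mu_t,a_t)dW_t+\sigma_o(t,X_t,\mu_t,a_t)dB_t,\qquad X_0=\xi. \tag{2.1}$$
We fix a policy $\pi(\cdot|t,x,\mu)$ and assume the following throughout.

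**Assumption 2.1.**

(i) The policy is the law of $\mathsf a(t,x,\mu,Z)$, where $\mathsf a$ is continuous and the *seed* $Z$ has law $\mathfrak n$.

(ii) For $f\in\{b,\sigma,\sigma_o\}$, the function $f(t,x,\mu,\mathsf a(t,x,\mu,z))$ is continuous and uniformly Lipschitz in $(x,\mu,z)$, with $\mathcal W_2$ as the distance in $\mu$. It is smooth in $(x,z)$, with bounded derivatives of every positive order.

(iii) The initial state $\xi$ has a finite fourth moment and a positive density $\rho_0\in\bigcap_lH^l$.

Put $\alpha=\sigma\sigma^\top+\sigma_o\sigma_o^\top$, and let a bar over a coefficient denote its average under $\pi$. The relaxed flow $\mu$ of Ren et al. (2026a,b) is defined by
$$d\bar X_t=\bar b\,dt+\bar\sigma_o\,dB_t+\Xi\,d\bar W_t,\qquad \bar X_0=\xi,\qquad \mu_t=\mathrm{Law}_B(\bar X_t). \tag{2.2}$$
The coefficients are evaluated at $(t,\bar X_t,\mu_t)$, the Brownian motion $\bar W$ is independent of $(\xi,B)$, and $\Xi\Xi^\top=\bar\alpha-\bar\sigma_o\bar\sigma_o^\top$.

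As columns of $\Xi$ we take the coefficients of $\sigma$ and $\sigma_o-\bar\sigma_o$ in an orthonormal basis of $L^2(\mathfrak n)$. By Parseval's identity, $\Xi$ inherits the bounds of Assumption 2.1 in Hilbert–Schmidt norm, so (2.2) is well posed. From now on $\mu$ denotes this flow, and
$$\nu_t(dx,da):=\mu_t(dx)\,\pi(da|t,x,\mu_t).$$

**Definition 2.2.** An *exact realization* of $\pi$ is a solution $(X,a)$ of (2.1), with $a$ progressively measurable, such that $\mathrm{Law}_B(X_t,a_t)=\nu_t$ almost surely for every $t$.

In an exact realization, $\mu_t$ is the conditional law of $X_t$, so (2.1) is the true mean-field dynamics. For any running reward $r$, the observed aggregated reward $\mathbb E_B[r(t,X_t,\mu_t,a_t)]$ equals the relaxed one. Hence the process (3.2) of Ren et al. (2026b), with $\pi$ as test policy, is the same whether it is computed from observed or from relaxed data. The martingale and orthogonality conditions for this policy and initial law then carry no sampling error.

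Some regularity is needed. For $dX_t=a_tdt$, $\xi=0$ and a centered Gaussian policy, we have $\mu_t=\delta_0$, and no exact realization exists.

We shall use the operators
$$\mathcal Lf=b\cdot\nabla_xf+\tfrac12\mathrm{Tr}(\alpha\nabla_x^2f),\qquad \mathcal Mf=\sigma_o^\top\nabla_xf,$$
their averaged versions $\bar{\mathcal L},\bar{\mathcal M}$, and their formal adjoints in $x$.

### 2.2 Conditional densities

**Lemma 2.3.** Let $dY_t=\beta_t(Y_t)dt+\varsigma_t(Y_t)d\mathbf W_t$ on a Euclidean space or a torus, where $\mathbf W$ is a sequence of independent Brownian motions in a filtration $\mathbb H\supset\mathbb G$. Assume that:

- the fields $\beta,\varsigma$ are $\mathbb H$-progressive and smooth, and are pathwise bounded in time at the origin;
- their derivatives of each positive order have deterministic bounds;
- $Y_0$ is independent of $\mathcal H_T$ and has a positive density $p_0\in\bigcap_lH^l$.

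Then $Y_t$ has a positive density $p_t$ given $\mathcal H_T$, and
$$\mathbb E\sup_{t\le T}\|p_t\|_l^q\le C\qquad\text{for all }l\text{ and all }q\ge2.$$
On a torus, also $\mathbb E\sup_{t,y}p_t(y)^{-q}\le C$. The constant depends only on $l,q,T,p_0$ and the derivative bounds. The same conclusions hold given $\mathcal G_T$.

*Proof.* After localization, the equation generates a flow $\Psi_t$ of smooth diffeomorphisms (Kunita, 1990, Theorem 4.6.5). The matrix $D\Psi_t(y)$ and its inverse solve linear equations with bounded coefficients. Each higher derivative solves such an equation with a forcing term polynomial in the lower derivatives. Their suprema in time therefore have moments of all orders, uniformly in $y$.

We have $p_t(\Psi_t(y))=p_0(y)/\det D\Psi_t(y)$. The chain rule and a change of variables give
$$\sup_t\|p_t\|_l^2\le\int Q(y)\sum_{|k|\le l}|\partial^kp_0(y)|^2dy,$$
where $Q(y)$ is a polynomial in those suprema. Minkowski's inequality gives the first bound. On a torus, Sobolev embedding bounds all moments of $\sup_{t,y}\det D\Psi_t(y)$, which gives the second. The last assertion follows from Jensen's inequality. ∎

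In particular, $\mu_t$ has a positive density $\rho_t$, and
$$d\rho_t=\bar{\mathcal L}^*\rho_t\,dt+\bar{\mathcal M}^*\rho_t\cdot dB_t. \tag{2.3}$$
Since $\rho$ is weakly continuous and pathwise bounded in every $H^l$, it is jointly continuous together with all its $x$-derivatives.

## 3 Exact Realization with Finitely Many Switches

In this section, action paths are right-continuous step functions, and $N<\infty$ is their number of jumps.

### 3.1 A lower bound on the number of switches

For $\psi\in C_c^\infty(\mathbb X\times\mathcal A)$, set
$$K^\psi_t=\langle\psi,\nu_t-\nu_0\rangle-\int_0^t\langle\mathcal L\psi,\nu_s\rangle ds-\int_0^t\langle\mathcal M\psi,\nu_s\rangle\cdot dB_s .$$
This is the part of the motion of $\nu$ that changes of action must produce. It does not depend on the realization.

**Theorem 3.1 (Necessity of a heavy tail).** Suppose that $K^\psi$ is a continuous $\mathbb G$-semimartingale. Then every exact realization with finitely many switches satisfies
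$$\limsup_{l\to\infty}\sqrt l\;\mathbb P_B(N\ge l)>0\quad\text{a.s. on }\{\langle K^\psi\rangle_T>0\}.$$
In particular, $\mathbb E_B[N^{1/2}]=\infty$ almost surely on this event.

*Proof.* We may assume $|\psi|\le1$. Let $\tau_l$ be the time of the $l$-th switch, and put $p_l=\mathbb P_B(N\ge l)$, so that $p_l\to0$. Apply Itô's formula between switches and take $\mathbb E_B$. This gives
$$\mathbb E_B[\psi(X_t,a_t)1_{t<\tau_l}]=\langle\psi,\nu_0\rangle+\int_0^t\mathbb E_B[1_{s<\tau_l}\mathcal L\psi]ds+\int_0^t\mathbb E_B[1_{s<\tau_l}\mathcal M\psi]\cdot dB_s+V_t^l .$$
Here $V^l$ is the conditional expectation of the sum of the jumps. It is càdlàg and $\mathbb G$-adapted, with total variation at most $2\mathbb E_B[N\wedge l]$.

By exactness, $D_t^l:=\mathbb E_B[\psi(X_t,a_t)1_{t\ge\tau_l}]$ satisfies $D^l=K^\psi+R^l-V^l$, where
$$R_t^l=\int_0^t\mathbb E_B[1_{s\ge\tau_l}\mathcal L\psi]ds+\int_0^t\mathbb E_B[1_{s\ge\tau_l}\mathcal M\psi]\cdot dB_s .$$
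Also $|D^l|\le p_l$. Itô's formula for $(D^l)^2$ therefore yields
$$\langle K^\psi+R^l\rangle_T\le p_l^2-2\int_0^TD^l_{s-}\,d(K^\psi+R^l)_s+4p_l\,\mathbb E_B[N\wedge l].$$

The integrands in $R^l$ tend to zero, and are dominated by $\langle|\mathcal L\psi|,\nu_s\rangle$ and $\langle|\mathcal M\psi|,\nu_s\rangle$. Hence, in probability, the left side tends to $\langle K^\psi\rangle_T$ and the first two terms on the right tend to zero.

On $\{\sqrt l\,p_l\to0\}$ we have $\mathbb E_B[N\wedge l]=\sum_{i\le l}p_i=o(\sqrt l)$, so the last term tends to zero as well. Thus $\langle K^\psi\rangle_T=0$ almost surely on that event. Finally, $\mathbb E_B[N^{1/2}]<\infty$ implies $\sqrt l\,p_l\to0$. ∎

**Remark 3.2.** Suppose that the policy has a smooth density, and that $\pi_t(x,a):=\pi(a|t,x,\mu_t)$ is an Itô random field with continuous coefficients. Let $\pi'_t$ be its $dB$-coefficient, which is zero if the policy does not depend on $\mu$. By (2.3), the $dB$-coefficient of $K^\psi$ is $\int\psi\chi_t\,dx\,da$, with the *defect*
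$$\chi_t=\mathrm{div}(\rho_t\pi_t\sigma_o)-\pi_t\,\mathrm{div}(\rho_t\bar\sigma_o)+\rho_t\pi_t'. \tag{3.1}$$
If $\chi_0\not\equiv0$, then by continuity the conclusion of Theorem 3.1 holds almost surely. The only term of (3.1) containing $\nabla\rho_t$ is $\pi_t(\sigma_o-\bar\sigma_o)^\top\nabla\rho_t$. It is present precisely when the common noise is controlled.

The theorem allows any adapted choice of switching times and new actions. It thus rules out fixed grids, Poisson clocks of bounded rate, and all adaptive grids with a finite expected number of points.

### 3.2 Multilevel sampling

The matching construction is carried out in a periodic setting.

**Assumption 3.3.** We have $\mathbb X=\mathbb T^d$ and $\mathcal A=\mathbb T^p$. The coefficients $b,\sigma,\sigma_o$ and the density $\pi$ are smooth in $(x,a)$. They and all their $(x,a)$-derivatives are bounded and uniformly Lipschitz in $(t,\mu)$. Moreover, $\inf\pi>0$, and $\rho_0$ is smooth and positive.

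The Rosenblatt transform of a density sends $a$ to the vector of conditional distribution functions of $a_j$ given $a_1,\dots,a_{j-1}$. It carries the density to the uniform law. For $\pi(\cdot|t,x,\mu)$, it is a diffeomorphism of $\mathbb T^p$, and both it and its inverse have bounded $(x,a)$-derivatives of all positive orders. Composing the inverse with $(\Phi(z_j))_j$ shows that Assumption 3.3 implies Assumption 2.1.

Consider first the usual scheme on a uniform grid $t_k=kh$. The agent draws her action from $\pi_{t_k}(X_{t_k},\cdot)$, holds it until $t_{k+1}$, and follows (2.1) with the relaxed flow $\mu$ in the coefficients. Let $u_t(x,a)$ be the density of $\mathrm{Law}_B(X_t,a_t)$, and let $\bar u_t=\int u_t\,da$.

**Lemma 3.4.** Under Assumption 3.3, for every $q\ge2$,
$$\mathbb E\sup_{t,x,a}|u_t-\rho_t\pi_t|^q\le C_q\,h^{q/2-1}.$$

*Proof.* *Step 1: bounds uniform in $h$.* Let $\mathsf F_k(x,\cdot)$ be the Rosenblatt transform of $\pi_{t_k}(x,\cdot)$, and put $U_t=\mathsf F_k(X_t,a_{t_k})$ on $[t_k,t_{k+1})$. The held action is a smooth function of $(X_t,U_t)$. By Itô's formula, $(X,U)$ therefore solves an SDE whose coefficients have derivative bounds independent of $h$ and $k$.

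A new draw can be implemented as $U_{t_k}=U_{t_k-}+\eta_k$, with independent uniform $\eta_k\in\mathbb T^p$. Then $(X_t,\,U_t-\sum_{0<t_k\le t}\eta_k)$ is continuous, solves an SDE with translated coefficients, and has initial density $\rho_0\otimes1$.

Apply Lemma 2.3 with the $\eta_k$ included in $\mathcal H_0$. Then undo the translation and $\mathsf F_k$, and condition on $\mathcal G_T$. We obtain $\mathbb E\sup_t\|u_t\|_l^q\le C$ for all $l$ and $q$, with norms taken on $\mathbb T^{d+p}$.

*Step 2: one holding period.* On $[t_k,t_{k+1})$ we have $du=\mathcal L^*u\,dt+\mathcal M^*u\cdot dB$. Step 1 and the Burkholder–Davis–Gundy inequality give $\mathbb E\sup\|u_t-u_{t_k}\|_l^q\le Ch^{q/2}$, where the supremum is over this interval.

By (2.2), the same bound holds for $\mathcal W_2(\mu_t,\mu_{t_k})$, and hence for $\|\pi_t-\pi_{t_k}\|_{C^l}$. Since $y:=u-\bar u\pi$ vanishes at $t_k$,
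$$\mathbb E\sup_{t_k\le t<t_{k+1}}\|y_t\|_l^q\le Ch^{q/2}. \tag{3.2}$$

*Step 3: the state marginal.* The difference $e=\bar u-\rho$ is continuous, starts from zero, and satisfies
$$de=(\bar{\mathcal L}^*e+f)dt+(\bar{\mathcal M}^*e+g)\cdot dB,\qquad f=\int\mathcal L^*y\,da,\quad g=\int\mathcal M^*y\,da.$$
The coefficients are predictable and bounded with all their derivatives, and $\bar\alpha-\bar\sigma_o\bar\sigma_o^\top\succeq0$. Under these conditions, Theorem 2.1 of Gerencsér et al. (2015) gives
$$\mathbb E\sup_t\|e_t\|_l^q\le C\,\mathbb E\Big(\int_0^T\big(\|f_t\|_l^2+\|g_t\|_{l+1}^2\big)dt\Big)^{q/2}.$$
That theorem is stated on $\mathbb R^d$. It applies to periodic functions after multiplication by $(1+|x|^2)^{-d}$, which changes only lower-order coefficients.

By (3.2), the right side is at most $Ch^{q/2}$. Now write $u-\rho\pi=y+e\pi$, sum (3.2) over $k$, and use Sobolev embedding. ∎

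Fix $\kappa\in(0,1/2)$ and put $c_j=1-2^{-\kappa j}$ for $j\ge0$. For $j\ge1$, let $u^j$ be the density above for the grid $\mathcal D_j=\{kT2^{-j}:0\le k<2^j\}$. For $j\ge2$, set
$$m_t^j=c_ju_t^j-c_{j-1}u_t^{j-1}.$$
We say that level $j\ge2$ *fails* at $t\in\mathcal D_j$ if $m_t^j$ is negative somewhere. Let $J_t$ be the highest level that has failed at or before $t$, with $J_t=1$ if none has. This process is $\mathbb G$-adapted and nondecreasing.

**Algorithm 1 (Multilevel sampling).**

1. The agent draws an independent label $\Lambda\ge1$ with $\mathbb P(\Lambda\le j)=c_j$. Her level at time $t$ is $\Lambda\vee J_t$.
2. At level $j$, she draws a new action at the points of $\mathcal D_j$ and holds it otherwise.
3. She draws from $\pi_t(X_t,\cdot)$ if $j=J_t$, and from the density proportional to $m_t^j(X_t,\cdot)$ if $j>J_t$. If the latter has zero mass, the choice is arbitrary.

**Theorem 3.5 (Exactness with finitely many switches).** Under Assumption 3.3, Algorithm 1 defines an exact realization of $\pi$, and
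$$\mathbb P(N\ge l)\le Cl^{-\kappa}\qquad\text{for all }l\ge1.$$
Consequently, in the situation of Remark 3.2 with $\chi_0\not\equiv0$, and for $q>0$, an exact realization with $\mathbb E[N^q]<\infty$ exists if and only if $q<1/2$.

*Proof.* Put $\delta_j=\sup_{t,x,a}|u^j-\rho\pi|$. Level $j$ never fails if
$$\delta_j+\delta_{j-1}\le(c_j-c_{j-1})\inf_{t,x,a}\rho\pi .$$
The infimum has negative moments of all orders, by Lemma 2.3. By Lemma 3.4 and the Markov and Cauchy–Schwarz inequalities, level $j$ fails with probability at most $C_q2^{\kappa jq}2^{-j(q-1)/2}$. Since $\kappa<1/2$, a large $q$ gives $\mathbb P(J_T>j)\le C2^{-j}$.

All draws of the agent take place on the finite grid $\mathcal D_{\Lambda\vee J_T}$. Hence (2.1) can be solved from one draw to the next, and
$$\mathbb P(N\ge2^j)\le\mathbb P(\Lambda\vee J_T>j)\le2^{-\kappa j}+C2^{-j}.$$

For exactness, we claim that for every $j$ and $t$,
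$$\mathbb P_B(\Lambda\le j,\;X_t\in dx,\;a_t\in da)=c_ju_t^j(x,a)\,dx\,da\quad\text{on }\{J_t\le j\}. \tag{3.3}$$
We use induction on $j$ and, for fixed $j$, induction along $\mathcal D_j$.

As long as $J_t\le j$, agents with $\Lambda\le j$ draw only at points of $\mathcal D_j$. Between these points, their conditional law is propagated by the same linear evolution as $u^j$. It therefore suffices to check (3.3) at a point $t\in\mathcal D_j$, knowing that their state density is $c_j\bar u_t^j$. There are two cases.

- If $J_t=j$, they all draw from $\pi_t$. Their joint density becomes $c_j\bar u_t^j\pi_t=c_ju_t^j$. This case includes $j=1$.
- If $J_t<j$, those with $\Lambda\le j-1$ have joint density $c_{j-1}u_t^{j-1}$, by induction on $j$. Those with $\Lambda=j$ thus have state density $\int m_t^j\,da$, and their draw gives them joint density $m_t^j$. The sum is $c_ju_t^j$.

This proves (3.3). Since $J_T<\infty$ and $\delta_j\to0$ almost surely, letting $j\to\infty$ gives $\mathrm{Law}_B(X_t,a_t)=\nu_t$. The last assertion follows by choosing $\kappa\in(q,1/2)$ when $q<1/2$, and from Theorem 3.1 otherwise. ∎

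**Remark 3.6.** Algorithm 1 does not require the model. Only the levels $j>J_{t-}$ need to be tested at a time $t\in\mathcal D_j$. By (3.3), $c_ju_t^j$ is then $\pi_t$ times the observed state density of the agents with $\Lambda\le j$. The term $c_{j-1}u_t^{j-1}$ is obtained in the same way if $t\in\mathcal D_{j-1}$. Otherwise it is the observed state–action density of the agents with $\Lambda\le j-1$.

**Remark 3.7.** The heavy tail is caused by the common noise. Suppose $\sigma_o=0$, and let $\pi$ be smooth and independent of $\mu$. Redraw at Poisson times of a large rate $\lambda$, from the density $\pi+(\partial_t-\mathcal L^*)(\rho\pi)/(\lambda\rho)$. Then $\rho\pi$ solves the resulting forward equation, while $N$ has a Poisson tail.

## 4 Exact Realization with a Single Draw

We return to Assumption 2.1 and let actions vary continuously. In this section $b,\sigma,\sigma_o,\mathcal L,\mathcal M$ are regarded as functions of the seed $z$, through $\mathsf a$.

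### 4.1 Sorted sampling

Let $\mathcal D=\{t_k\}$ be a partition of $[0,T]$ with mesh $|\mathcal D|$. As in Szpruch et al. (2024) and Bender and Thuan (2024), the seed is held between grid points.

**Algorithm 2 (Sorted sampling).**

1. The agent draws one independent seed $Z_0\sim\mathfrak n$.
2. On $[t_k,t_{k+1})$ she plays $a_t^{\mathcal D}=\mathsf a(t,X_t^{\mathcal D},\mu_t^{\mathcal D},Z_k)$. Her state follows (2.1) with $\mu_t^{\mathcal D}=\mathrm{Law}_B(X_t^{\mathcal D})$ in place of $\mu_t$.
3. At $t_{k+1}$ she sets $Z_{k+1}^j=\Phi^{-1}(R^j)$ for $j=1,\dots,p$. Here $R^j$ is the quantile rank of $Z_k^j$ among the agents with her current state and her values of $Z_k^1,\dots,Z_k^{j-1}$.

To express the ranks, let $\mathsf E_j$ integrate out $z_{j+1},\dots,z_p$ against the Gaussian law, and define the Stein operators
$$\mathsf S_jf(z)=\frac1{\varphi(z_j)}\int_{-\infty}^{z_j}(\mathsf E_jf-\mathsf E_{j-1}f)(z_1,\dots,z_{j-1},s)\,\varphi(s)\,ds .$$
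For $t\in[t_k,t_{k+1}]$, write $\mathrm{Law}_B(X_t^{\mathcal D},Z_k)=\rho_t^k(x,z)\,dx\,\mathfrak n(dz)$. Then $R^j=F^j_{t_{k+1}}(X^{\mathcal D}_{t_{k+1}},Z_k)$, where
$$F_t^j(x,z)=\Phi(z_j)+\frac{\varphi(z_j)\,\mathsf S_j\rho_t^k(x,z)}{\mathsf E_{j-1}\rho_t^k(x,z)}. \tag{4.1}$$

This is a Rosenblatt transform, so $\mathrm{Law}_B(X^{\mathcal D}_{t_{k+1}},Z_{k+1})=\mu^{\mathcal D}_{t_{k+1}}\otimes\mathfrak n$. On each interval, the conditional law of the solution is determined by that of the initial state and seed. By induction, $\mu^{\mathcal D}$ and $\rho^k$ are therefore the same as under *independent sampling*, which uses a fresh seed at each $t_k$.

Apply Lemma 2.3 to independent sampling with the $k$-th seed fixed at $z$. It shows that $\rho^k$ exists and is positive, and that
$$\mathbb E\sup_{t_k\le t\le t_{k+1}}\|\rho_t^k(\cdot,z)\|_l^q\le C\quad\text{uniformly in }\mathcal D,k,z. \tag{4.2}$$
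The same bound holds on $[0,T]$ for the density $\rho_t^{\mathcal D}$ of $\mu_t^{\mathcal D}$.

Thus sorting does not alter the data at a fixed mesh. Its effect is to make the actions converge. The limit will be described by (2.1) together with
$$a_t=\mathsf a(t,X_t,\mu_t,Z_t),\qquad dZ_t^j=v_t^j(X_t,Z_t)\,dt+w_t^j(X_t,Z_t)\cdot dB_t, \tag{4.3}$$
started from $(\xi,Z_0)$. With $\sigma_o^i$ denoting the columns of $\sigma_o$, the coefficients are
$$w^j=\frac{\mathsf S_j\mathcal M^*\rho}{\rho},\qquad v^j=\frac{\mathsf S_j\mathcal L^*\rho-w^j\cdot\mathsf E_{j-1}\mathcal M^*\rho}{\rho}+\sum_{i=1}^n\sigma_o^i\cdot\nabla_xw^{ji}+\frac{z_j}2|w^j|^2. \tag{4.4}$$

### 4.2 Convergence to an exact realization

All limits below are as $|\mathcal D|\to0$. The first lemma is a standard averaging statement; compare Jia et al. (2026).

**Lemma 4.1.** We have $\sup_t\mathcal W_2(\mu_t^{\mathcal D},\mu_t)\to0$ in probability.

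*Proof.* Let $\tilde X^1,\tilde X^2$ follow independent sampling with $\mu$ in the coefficients, sharing $B$ and no other randomness. Let $\tilde\mu$ be their common conditional flow. Fourth-moment estimates make the laws of $(B,\mu,\tilde X^1,\tilde X^2)$ tight.

Apply Itô's formula to a test function of $(B,\tilde X^1,\tilde X^2)$. In the drift, freezing all arguments except the seeds at the preceding grid point costs $o(1)$ in $L^1$. The seeds are independent of the past and can then be averaged.

Every limit point therefore solves the martingale problem for two copies of (2.2), with the same $(B,\mu)$ and independent $(\xi,\bar W)$. This problem is well posed, because the coefficients are Lipschitz and $\mu$ is a fixed adapted functional of $B$. Hence, for bounded continuous $f$,
$$\mathbb E\langle f,\tilde\mu_t-\mu_t\rangle^2=\mathbb E\prod_{i=1,2}\big(f(\tilde X_t^i)-\langle f,\mu_t\rangle\big)\longrightarrow0 .$$
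With the fourth-moment bounds, this gives $\mathbb E\mathcal W_2^2(\tilde\mu_t,\mu_t)\to0$, boundedly in $t$.

Synchronous coupling yields
$$\mathbb E\mathcal W_2^2(\mu_t^{\mathcal D},\mu_t)\le2\,\mathbb E\mathcal W_2^2(\tilde\mu_t,\mu_t)+C\int_0^t\mathbb E\mathcal W_2^2(\mu_s^{\mathcal D},\mu_s)\,ds .$$
Gronwall's lemma gives convergence for each $t$. Uniformity follows from $\mathbb E\mathcal W_2^4(\mu_t^{\mathcal D},\mu_s^{\mathcal D})\le C|t-s|^2$ and Kolmogorov's criterion. ∎

**Lemma 4.2.** Let $e_k(z)=\sup_{t_k\le t\le t_{k+1}}\|\rho_t^k(\cdot,z)-\rho_t\|_{C^2}$. Then, in probability,
$$\max_k\max_{0\le j<p}\frac{\mathsf E_j[(1+|\cdot|^2)e_k](Z_k)}{1+|Z_k|^2}\longrightarrow0 .$$

*Proof.* Put $s=d+3$. For probability densities $f,g$, Sobolev embedding gives $\|f-g\|_{-s}\le C\mathcal W_1(f,g)$ and $\|f-g\|_{C^2}\le C\|f-g\|_s$. By interpolation,
$$\|f-g\|_{C^2}^2\le C\,\mathcal W_1(f,g)\,\|f-g\|_{3s}. \tag{4.5}$$

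We have $e_k(z)\le\Delta_k(z)+\eta$, where, with suprema over $[t_k,t_{k+1}]$,
$$\Delta_k(z)=\sup_t\|\rho_t^k(\cdot,z)-\rho_{t_k}^{\mathcal D}\|_{C^2},\qquad\eta=\max_k\sup_t\|\rho_{t_k}^{\mathcal D}-\rho_t\|_{C^2}.$$
Lemma 4.1 and (4.5) give $\eta\to0$ in probability. This term contributes at most $(1+p)\eta$.

Over the $k$-th interval, the maximal displacement of an agent with seed $z$ has fourth moment at most $C(1+|z|^4)(t_{k+1}-t_k)^2$. By (4.2), (4.5) and Hölder's inequality,
$$\mathbb E\Delta_k(z)^6\le C(1+|z|^3)(t_{k+1}-t_k)^{3/2}.$$
Each $Z_k$ has law $\mathfrak n$ and is independent of $\mathcal G_T$. Jensen's inequality therefore gives
$$\mathbb E\sum_k\big(\mathsf E_j[(1+|\cdot|^2)\Delta_k](Z_k)\big)^6\le C|\mathcal D|^{1/2}.$$
This proves the lemma. ∎

**Theorem 4.3 (Exactness with a single draw).** Under Assumption 2.1, the system (2.1), (4.3) has a unique strong solution on $[0,T]$. It satisfies $\mathrm{Law}_B(X_t,Z_t)=\mu_t\otimes\mathfrak n$, so $(X,a)$ is an exact realization with continuous actions. Moreover, Algorithm 2 satisfies
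$$\sup_{t<T}\big(|X_t^{\mathcal D}-X_t|+|a_t^{\mathcal D}-a_t|\big)\longrightarrow0\quad\text{in probability}.$$

*Proof.* *Step 1: the limit coefficients.* Let $P_s$ be the Ornstein–Uhlenbeck semigroup in $z_j$. The classical solution formula for Stein's equation is
$$\mathsf S_jf=-\int_0^\infty e^{-s}P_s\,\partial_{z_j}\mathsf E_jf\,ds .$$
It shows that $v$ and $w$ are smooth in $(x,z)$, with derivatives continuous in $t$. For $x$ in a bounded set, it also shows that $w$ and $\nabla_xw$ are bounded in $z$, and that $v$ grows at most linearly in $z$. These bounds are adapted and pathwise finite. Hence there is a unique maximal strong solution $Y=(X,Z)$, and it can explode only if $X$ is unbounded.

*Step 2: an equation for the ranks.* On $[t_k,t_{k+1}]$, put
$$R_t^j=F_t^j(X_t^{\mathcal D},Z_k),\qquad \check Z_t^j=\Phi^{-1}(R_t^j).$$
The process $Y^{\mathcal D}=(X^{\mathcal D},\check Z)$ is continuous, $\check Z_{t_k}=Z_k$, and
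$$\mathrm{Law}_B(Y_t^{\mathcal D})=\mu_t^{\mathcal D}\otimes\mathfrak n\quad\text{for all }t. \tag{4.6}$$

For each $z$, we have $d\rho^k=\mathcal L^*\rho^kdt+\mathcal M^*\rho^k\cdot dB$, with coefficients evaluated at $\mu^{\mathcal D}$. By (4.2), this holds classically in $x$.

Let $G$ and $H$ be the numerator and denominator in (4.1). Define $G_1,H_1$ by replacing $\rho^k$ in them with $\mathcal L^*\rho^k$, and $G_2,H_2$ by replacing it with $\mathcal M^*\rho^k$. The stochastic Fubini theorem and Itô's formula give $dF^j=f\,dt+g\cdot dB$, where
$$g=\frac{G_2}H-\frac{GH_2}{H^2},\qquad f=\frac{G_1}H-\frac{GH_1}{H^2}-\frac{g\cdot H_2}H .$$
The seed $Z_k$ is frozen on this interval, so the Itô–Wentzell formula yields
$$dR^j=\Big(f+\mathcal LF^j+\sum_i\sigma_o^i\cdot\nabla_xg^i\Big)dt+(g+\mathcal MF^j)\cdot dB+(\nabla_xF^j)^\top\sigma\,dW. \tag{4.7}$$

*Step 3: consistency.* Stop $Y^{\mathcal D}$ on leaving a fixed ball, and write $o(1)$ for terms tending to zero in probability, uniformly up to this time. By interpolation, Assumption 2.1 and Lemma 4.1 imply that $b,\sigma,\sigma_o$ at $\mu^{\mathcal D}$ and at $\mu$ differ by $o(1)$ in $C^2$, uniformly in $z$. We also have $|\varphi(z_j)\mathsf S_jh|\le2\mathsf E_{j-1}|h|$ for any function $h$.

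By Lemma 4.2, replacing $(\mu^{\mathcal D},\rho^k)$ with $(\mu,\rho)$ therefore has the following effect, at $z=Z_k$ and on the ball:

- $G$ and $H$ change by $o(1)$ in $C^2$;
- $G_2$ and $H_2$ change by $o(1)$ in $C^1$;
- $G_1$ and $H_1$ change by $o(1)$ in $C^0$.

After the replacement, $G=0$ and $H=\rho$, which is pathwise bounded away from zero on the ball. Thus (4.7) becomes
$$dR^j=\Big[\varphi(z_j)\big(v^j-\tfrac{z_j}2|w^j|^2\big)+o(1)\Big]dt+\big[\varphi(z_j)w^j+o(1)\big]\cdot dB+o(1)\,dW,$$
evaluated at $(X_t^{\mathcal D},Z_k)$. Moreover,
$$d\check Z^j=\frac{dR^j}{\varphi(\check Z^j)}+\frac{\check Z^j}{2\varphi(\check Z^j)^2}\,d\langle R^j\rangle .$$
The coefficients of $\check Z$ are therefore uniformly bounded in probability. By localization and a fourth-moment estimate on each grid interval, $\check Z_t-Z_k=o(1)$. It follows that $Y^{\mathcal D}$ solves (2.1), (4.3) up to errors $o(1)$ in the drift and diffusion coefficients.

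*Step 4: convergence.* Stop in addition when $Y$ leaves the ball, when the Lipschitz constant of the limit coefficients on the ball exceeds $L$, or when the errors exceed $\varepsilon$. Up to this time, Gronwall's lemma gives $\mathbb E\sup|Y^{\mathcal D}-Y|^2\le C_L\varepsilon^2$. Let $|\mathcal D|\to0$, then $\varepsilon\to0$, then $L\to\infty$. We obtain $Y^{\mathcal D}\to Y$ in probability, uniformly until $Y$ leaves any strictly smaller concentric ball.

Each $Z_k$ has law $\mathfrak n$, so $\sup_{\mathcal D}\mathbb E\sup_t|X_t^{\mathcal D}|^2<\infty$. By Fatou's lemma, $X$ is almost surely bounded on its interval of existence. Step 1 then excludes explosion, so the convergence holds on $[0,T]$.

Passing to the limit in (4.6) gives $\mathrm{Law}_B(Y_t)=\mu_t\otimes\mathfrak n$. The actions converge by Lemma 4.1 and the continuity of $\mathsf a$. ∎

### 4.3 Minimal quadratic variation

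For a square-integrable process $Z'$, define
$$\mathcal Q(Z')=\liminf_{h\downarrow0}\frac1h\int_0^{T-h}\mathbb E|Z'_{t+h}-Z'_t|^2dt .$$
For an Itô process with square-integrable coefficients, this equals $\mathbb E\,\mathrm{Tr}\langle Z'\rangle_T$.

**Theorem 4.4 (Optimality of sorting).** Suppose that $p=1$, or that $\sigma_o$ is affine in the seed. Let $(X',a')$ be an exact realization with $a'_t=\mathsf a(t,X'_t,\mu_t,Z'_t)$, where $Z'$ is progressively measurable and $\mathrm{Law}_B(X'_t,Z'_t)=\mu_t\otimes\mathfrak n$. Then the seed $Z$ of Theorem 4.3 satisfies
$$\mathbb E\,\mathrm{Tr}\langle Z\rangle_T=\mathbb E\int_0^T\langle|w_t|^2,\mu_t\otimes\mathfrak n\rangle\,dt\le\mathcal Q(Z').$$

*Proof.* The equality follows from Theorem 4.3. For the inequality, assume $\mathcal Q(Z')<\infty$. Let $\mathsf m=dt\,d\mathbb P\,\mu_t(dx)\,\mathfrak n(dz)$, acting on $\mathbb G$-progressive fields.

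Let $\psi_t(x,z)\in\mathbb R^n$ be a finite sum of smooth compactly supported functions multiplied by bounded $\mathbb G$-progressive processes. Put $\bar\psi=\mathsf E_0\psi$ and $\Delta B=B_{t+h}-B_t$. Exactness and (2.3) give
$$\mathbb E[\psi_t(X'_{t+h},Z'_{t+h})\cdot\Delta B]=\mathbb E\int_t^{t+h}\langle\bar\sigma_o:\nabla_x\bar\psi_t,\mu_s\rangle ds+O(h^{3/2}).$$
Itô's formula with the seed frozen gives
$$\mathbb E[\psi_t(X'_{t+h},Z'_t)\cdot\Delta B]=\mathbb E\int_t^{t+h}\sigma_o(s,X'_s,\mu_s,Z'_s):\nabla_x\psi_t(X'_s,Z'_t)\,ds+O(h^{3/2}).$$
Subtract, divide by $h$, and integrate in $t$. Since translations are continuous in $L^2(dt\otimes\mathbb P)$, the result converges to
$$-\int(\sigma_o-\bar\sigma_o):\nabla_x\psi\,d\mathsf m=\int w:\nabla_z\psi\,d\mathsf m .$$
This equality follows by integration by parts in $x$ and $z$, using $(\partial_{z_j}-z_j)\mathsf S_j=\mathsf E_j-\mathsf E_{j-1}$.

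The difference of the two left sides also equals $\mathbb E[\Delta Z^\top\Theta\,\Delta B]$, where $\Delta Z=Z'_{t+h}-Z'_t$ and
$$\Theta=\int_0^1\nabla_z\psi_t(X'_{t+h},Z'_t+\lambda\Delta Z)\,d\lambda .$$
The matrix $\Theta$ is bounded and converges in measure to $\nabla_z\psi_t(X'_t,Z'_t)$. Hence $h^{-1}\int\mathbb E|\Theta\Delta B|^2dt\to\|\nabla_z\psi\|^2_{L^2(\mathsf m)}$. By the Cauchy–Schwarz inequality,
$$\Big|\int w:\nabla_z\psi\,d\mathsf m\Big|\le\mathcal Q(Z')^{1/2}\,\|\nabla_z\psi\|_{L^2(\mathsf m)} .$$

The Riesz theorem now provides $w^*$ with $\|w^*\|^2_{L^2(\mathsf m)}\le\mathcal Q(Z')$ and $\int(w-w^*):\nabla_z\psi\,d\mathsf m=0$ for all such $\psi$. For almost every $(t,\omega,x)$, each column of $w-w^*$ is thus orthogonal in $L^2(\mathfrak n)$ to $\nabla C_c^\infty(\mathbb R^p)$.

Each column of $w$ is a bounded gradient in $z$. This is automatic for $p=1$, and in the affine case $w$ does not depend on $z$. The columns therefore lie in the closure of $\nabla C_c^\infty(\mathbb R^p)$. So $w$ is an orthogonal projection of $w^*$, and $\|w\|_{L^2(\mathsf m)}\le\|w^*\|_{L^2(\mathsf m)}$. ∎

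## 5 Examples

### 5.1 LQ-MFC problems

Consider the LQ model of Ren et al. (2026b, Section 5) on $[0,T]$, with initial law as in Assumption 2.1. The action enters $\sigma_o$ through $F_oa$, and Gaussian policies correspond to
$$\mathsf a=K(x-\bar\mu)+\bar K\bar\mu+\Sigma^{1/2}z,$$
where $\bar\mu$ is the mean of $\mu$. Assumption 2.1 holds, and (4.4) gives
$$w_t(x)=\Sigma^{1/2}F_o^\top\nabla\log\rho_t(x).$$
The seed thus responds to the common noise through the score of the population density. The minimum in Theorem 4.4 is
$$\mathbb E\int_0^T\mathrm{Tr}\big(F_o\Sigma F_o^\top I(\mu_t)\big)\,dt,$$
where $I(\mu_t)$ is the Fisher information matrix.

Their mean–variance example (Section 6.1) has $dX=a(b\,dt+\sigma dW+\sigma_odB)$. Its optimal policy is $\mathcal N(\ell_t-k(x-\bar\mu),s_t^2)$, with $k>0$ and deterministic $\ell_t,s_t$. Writing $y=a-\ell_t+k(x-\bar\mu_t)$, formula (3.1) becomes
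$$\chi_t=\sigma_o\rho_t\pi_t\Big(k+y\,\partial_x\log\rho_t-\frac{k\,y\,(a-\ell_t)}{s_t^2}\Big).$$
If $\sigma_o>0$, this is nonzero at $y=0$. The optimal policy is then exactly realizable with one draw and continuous actions, while every exact realization with finitely many switches has $\mathbb E[N^{1/2}]=\infty$.

### 5.2 Pure common noise

Take $dX=a\,dB$ on $\mathbb R$, with $\pi=\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,1)$. Then $\mu_t=\mathcal N(0,1+t)$, and (4.3) reads
$$dZ_t=-\frac{X_t}{1+t}\,dB_t-\frac{Z_t}{2(1+t)}\,dt .$$
Its solution is the rotation
$$\frac{X_t}{\sqrt{1+t}}+iZ_t=(\xi+iZ_0)\exp\Big(-i\int_0^t\frac{dB_s}{\sqrt{1+s}}\Big).$$
Up to a time shift, $X$ is the process of Oleszkiewicz (2008). It is driven by $B$ alone, yet each $X_t$ is independent of $B$.

On the circle, take $dX=\cos(2\pi a)\,dB$ with the uniform policy and a nonconstant smooth positive $\rho_0$. Then $\chi_0=\cos(2\pi a)\rho_0'\not\equiv0$, so both halves of Theorem 3.5 apply. A step integrand with finitely many jumps makes each $X_t$ independent of $B$, and the critical moment for exact realizations is $1/2$.

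We close with the limits of these results. Both algorithms require an infinite population whose joint distribution the planner observes. They reproduce the conditional law at each time, which is what q-learning uses, and not the law of individual relaxed trajectories. The lower bound on the number of switches holds on $\mathbb R^d$, but the matching construction is proved only in the periodic setting.
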